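# The cost of an uncertain time horizon in non-concave expected utility optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which fixed date a random investment horizon is worth. The market is Black–Scholes, and the horizon is independent of it and lies in a compact subinterval of $(0,\infty)$. The utility is continuous and finite at zero. Its concave envelope has finitely many affine pieces and satisfies growth and regularity conditions that cover option compensation. For a horizon $T+\varepsilon\eta$ with bounded $\eta$, the first-order answer is an explicit average of quantiles of $\eta$. Smooth strictly concave parts of the utility contribute the mean, affine parts the expected minimum of two independent copies, and concave kinks lower-tail means. Non-concave parts contribute the earliest possible date. This gives the exact leading term of the error made by concavification. For non-concave utilities we also determine the cost of not knowing the horizon up to constants, uniformly over all its distributions. The cost is of order $\varepsilon\sqrt{\log(1/\varepsilon)}$ for truncated Gaussian horizons, with an explicit constant, and of order $\sigma^{4/5}$ in the worst case with standard deviation $\sigma$.

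*Keywords:* non-concave utility, uncertain time horizon, concavification, first-order risk aversion.

## 1 Introduction

An investor seldom knows the date at which her portfolio will be evaluated. The usual remedy is to optimize for the expected date. For power utility this is harmless, since the optimal strategy does not depend on the law of an independent horizon. In this work we measure what horizon uncertainty costs when the utility need not be concave, as under option-type compensation.

We first recall the relevant literature. Concave problems with a random horizon go back to Merton [13] and Richard [16], and were treated in general by Bouchard and Pham [3] and Blanchet-Scalliet et al. [2]. Larsen and Yu [11] proved continuity of the concave problem in a deterministic horizon. With a fixed horizon and a Brownian complete market, a non-concave utility can be replaced by its concave envelope; see Carpenter [5] and Reichlin [15]. Portfolio bounds [6] and transaction costs [14] destroy this principle. Goal-reaching problems with an exponential deadline are studied in [1, 4].

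The closest work is by Dehm, Nguyen and Stadje [7]. They show that concavification also fails for an independent horizon with finitely many values, and they solve the problem recursively. They also compare a two-point horizon numerically with its mean. Their results do not say how large the failure is, or which features of the horizon determine it.

Let $V_\tau$ be the optimal expected utility for the horizon $\tau$, and $v(t)$ the value for the fixed date $t$. We study
$$\Delta(\tau)=\mathbb E\,v(\tau)-V_\tau ,$$
the gain from being told the horizon in advance. We work in the Black–Scholes setting of Section 2, under Assumption 1, and obtain three results.

First, for bounded $\eta$ we compute $\lim\Delta(T+\varepsilon\eta)/\varepsilon$ explicitly (Theorem 3.1). To first order, the investor ranks small horizon risks by Yaari's dual theory [19], with a weighting determined by her utility and the market. Each non-concave part of the utility puts an atom of weight on the earliest possible date.

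Second, if the utility is not concave, then uniformly over all horizons in a fixed compact interval,
$$\Delta(\tau)\asymp\min_s\ \mathbb E\Big[(\tau-s)^++\sqrt{(s-\tau)^+}\Big]$$
(Theorem 4.1). Leaving after the planned date has a linear cost, and leaving before it has a square-root cost.

Third, for non-concave utilities we treat unbounded left tails (Theorem 4.3). For Gaussian and Weibull-type tails, the earliest date is replaced by the quantile of level $\sqrt\varepsilon$. For power tails, and for the worst law with a given variance, we find the exact orders.

The notion of first-order risk aversion is due to Segal and Spivak [18]. Machina [12] studied preferences induced by decisions taken before a risk is resolved, and DeJarnette et al. [8] and Ebert [9] studied preferences over random dates. The term that kinks contribute below is a newsvendor cost, as in the scheduling model of Fosgerau and Karlström [10]. To our knowledge, the terms contributed by affine and non-concave parts, and the uniform estimate, are new.

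Section 2 describes the model. Section 3 proves the first-order expansion, and Section 4 treats general horizon distributions. Section 5 applies the results to option compensation, and Section 6 concludes. Two auxiliary lemmas are in the Appendix.

## 2 Financial market and the optimal investment problem

### 2.1 The financial market

Let $W$ be a Brownian motion with augmented filtration $(\mathcal F_t)$. The market has a bond with constant rate $r\ge0$ and one stock with constant coefficients and market price of risk $\theta>0$. The state price density is
$$\xi_t=\exp\big(-(r+\theta^2/2)t-\theta W_t\big).$$
Under the pricing measure $\mathbb Q$, the process $W^{\mathbb Q}_t=W_t+\theta t$ is a Brownian motion.

Fix an initial capital $x>0$ and an interval $J=[T_-,T_+]$ with $0<T_-<T_+$. A *horizon* is a $J$-valued random variable independent of $W$. The letters $c,C$ denote positive constants that may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$.

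### 2.2 Utility function

Let $U:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and unbounded, with $U(0)=0$ and $U(p)/p\to0$ as $p\to\infty$. Let $U^c$ be its concave envelope, and put $\tilde U(y)=\sup_{p\ge0}\{U(p)-py\}$.

Let $h(z)$ be the smallest maximizer of $U(p)-e^{-z}p$. The function $h$ is nondecreasing, with limits $0$ and $\infty$. At a jump $z_j$ of $h$, set $a_j=h(z_j-)$ and $b_j=h(z_j+)$. The intervals $[a_j,b_j]$ are the maximal intervals on which $U^c$ is affine, and its slope there is $e^{-z_j}$. Outside their interiors, $U=U^c$.

**Assumption 1.**

1. The function $h$ has finitely many jumps. Between them it is locally absolutely continuous, with $h'(z)\le Ce^{C|z|}$.
2. Each $[a_j,b_j]$ is either a *flat*, meaning that $U=U^c$ on it, or a *dip*, meaning that $U<U^c$ on $(a_j,b_j)$.
3. For each dip, $U^c$ is differentiable at $b_j$, and also at $a_j$ if $a_j>0$. Moreover, $U$ has a finite left derivative at $b_j$.

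This assumption is in force throughout. Part 1 holds, for example, if $U^c$ has finitely many pieces, each of which is affine or is $C^2$ with relative risk aversion bounded away from zero. The utility is non-concave exactly when it has a dip. The envelope $U^c$ also satisfies Assumption 1, with each dip turned into a flat.

Let $\mathcal C=\{U=U^c\}$. On a dip, monotonicity gives $U^c(p)-U(p)\le e^{-z_j}(p-a_j)$. Together with part 3, this yields
$$0\le U^c(p)-U(p)\le C\operatorname{dist}(p,\mathcal C).\tag{2.1}$$

A *kink* is a point $k>0$ with $y_k^-:=(U^c)'(k+)<y_k^+:=(U^c)'(k-)$. We have $h=k$ on the interval $H_k=\{z:y_k^-<e^{-z}<y_k^+\}$. Put $H=\bigcup_kH_k$, and for $z\in H_k$ define
$$\alpha(z)=\frac{e^{-z}-y_k^-}{y_k^+-y_k^-}\in(0,1),\qquad g(z)=rk\,(y_k^+-y_k^-)\le rU(h(z)).$$

### 2.3 Admissible wealth processes

Discounted nonnegative wealth is a $\mathbb Q$-local martingale. Moving all wealth to the bond at localizing times and applying Fatou's lemma shows that admitting only true martingales does not change the value. Let therefore $\Pi$ be the set of nonnegative continuous processes $P$ with $P_0=x$ such that $e^{-rt}P_t$ is a $\mathbb Q$-martingale on $[0,T_+]$. By martingale representation, each $P\in\Pi$ is a wealth process. We set
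$$V_\tau=V_\tau(U)=\sup_{P\in\Pi}\mathbb E\,U(P_\tau),\qquad v(t)=V_t\quad(t\in J).$$

Put $Z_t^y=-\log(y\xi_t)=-\log y+(r-\theta^2/2)t+\theta W_t^{\mathbb Q}$. The map $y\mapsto\mathbb E[\xi_th(Z^y_t)]$ is smooth, has negative derivative, and takes all positive values. Hence it equals $x$ at a unique $y_t$, which is smooth in $t\in J$. Write $Z_t=Z_t^{y_t}$.

Define the continuous function
$$\Lambda(z,p)=e^z\big(\tilde U(e^{-z})-U(p)\big)+p=e^z\big(U(h(z))-U(p)\big)+p-h(z)\ \ge0 .$$
It vanishes exactly when $p$ maximizes $U(p)-e^{-z}p$. For $P\in\Pi$ and $y>0$, the budget constraint gives
$$\mathbb E\,U(P_t)=\mathbb E\,\tilde U(y\xi_t)+xy-ye^{-rt}\,\mathbb E^{\mathbb Q}\Lambda(Z^y_t,P_t).$$
Thus $h(Z_t)$ is optimal for the date $t$, and $v(t)=\min_y\{\mathbb E\tilde U(y\xi_t)+xy\}$. The function $v$ is smooth and nondecreasing, and it is the same for $U$ and $U^c$.

The *loss* of $P$ at $t$ is $\ell(t)=v(t)-\mathbb E\,U(P_t)\ge0$. By the last display,
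$$\ell(t)\le ye^{-rt}\,\mathbb E^{\mathbb Q}\Lambda(Z_t^y,P_t),\quad\text{with equality for }y=y_t.\tag{2.2}$$
By independence, $\Delta(\tau)=\inf_{P\in\Pi}\mathbb E\,\ell(\tau)$. The error made by concavification is
$$V_\tau(U^c)-V_\tau(U)=\Delta(\tau;U)-\Delta(\tau;U^c).\tag{2.3}$$

## 3 Optimization with a slightly uncertain time horizon

### 3.1 The first-order expansion

Fix $T\in J$, and let $\varphi$ be the normal density of $Z_T$ under $\mathbb P$. Then $w(z)=e^{-z}\varphi(z)$ is $y_Te^{-rT}$ times the density of $Z_T$ under $\mathbb Q$. Put
$$\kappa_j=\tfrac12\theta^2(b_j-a_j)w(z_j),\qquad \kappa_D=\sum_{\text{dips}}\kappa_j,\qquad\kappa_F=\sum_{\text{flats}}\kappa_j .$$

For a bounded random variable $\eta$, let $\eta'$ be an independent copy and $q_\eta$ its quantile function. Let $S_\alpha(\eta)=\alpha^{-1}\int_0^\alpha q_\eta(u)\,du$ be its lower-tail mean.

**Theorem 3.1.** *Let $T$ be interior to $J$, and let $\eta$ be bounded and independent of $W$. Then*
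$$\lim_{\varepsilon\downarrow0}\frac{\Delta(T+\varepsilon\eta)}{\varepsilon}=\kappa_D\big(\mathbb E\eta-\operatorname{ess\,inf}\eta\big)+\kappa_F\big(\mathbb E\eta-\mathbb E[\eta\wedge\eta']\big)+\int_H\big(\mathbb E\eta-S_{\alpha(z)}(\eta)\big)\,\alpha g\varphi\,dz .$$

The three terms can be read as follows. At a dip, the investor must choose an endpoint before the earliest possible exit, and she forgoes all later market information. At a flat, she can move between the endpoints, but one martingale has to serve all exit dates. At a kink, interest carries her wealth through the preferred level, and she can only choose when this happens.

**Corollary 3.2.** *In the setting of Theorem 3.1, $V_{T+\varepsilon\eta}=v\big(T+\varepsilon\mathcal Y(\eta)\big)+o(\varepsilon)$, where*
$$v'(T)\,\mathcal Y(\eta)=\kappa_0\,\mathbb E\eta+\kappa_F\,\mathbb E[\eta\wedge\eta']+\kappa_D\operatorname{ess\,inf}\eta+\int_HS_{\alpha(z)}(\eta)\,\alpha g\varphi\,dz$$
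*and $\kappa_0=v'(T)-\kappa_D-\kappa_F-\int_H\alpha g\varphi\,dz\ge0$. Moreover,*
$$V_{T+\varepsilon\eta}(U^c)-V_{T+\varepsilon\eta}(U)=\varepsilon\,\kappa_D\big(\mathbb E[\eta\wedge\eta']-\operatorname{ess\,inf}\eta\big)+o(\varepsilon).$$

**Proof.** The derivative of $z\mapsto\tilde U(e^{-z})$ is $e^{-z}h(z)$. The envelope theorem and the heat equation therefore give
$$v'(T)=\tfrac12\theta^2\int w\,dh+r\int wh\,dz>0 .$$
The first term is at least $\kappa_D+\kappa_F$. The second is at least $\int_H\alpha g\varphi\,dz$, because $\alpha g\le re^{-z}h$. Hence $\kappa_0\ge0$. The first claim now follows from Theorem 3.1 and $\mathbb Ev(T+\varepsilon\eta)=v(T)+\varepsilon v'(T)\mathbb E\eta+o(\varepsilon)$. For the second, apply the theorem to $U$ and $U^c$ and use (2.3). ∎

Since $\mathbb E[\eta\wedge\eta']=\int_0^12(1-u)q_\eta(u)\,du$, the functional $\mathcal Y$ is an average of quantiles of $\eta$. This is the form of Yaari's dual utility.

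We prove Theorem 3.1 by a lower bound and a matching construction, in the manner of Γ-convergence. In both, $s_n\to T\in J$, $0<d_n\to0$ and $[s_n,s_n+d_n]\subset J$. We often drop the index $n$. The process
$$\beta_u=d^{-1/2}\big(W^{\mathbb Q}_{s+du}-W^{\mathbb Q}_s\big),\qquad u\in[0,1],$$
is a $\mathbb Q$-Brownian motion independent of $\mathcal F_s$. If $\eta\in[0,1]$ has law $F$, then $\bar\beta=\int\beta_u\,F(du)$ is centred normal with variance $\mathbb E[\eta\wedge\eta']$.

Put $\rho_\alpha(u)=\alpha u^++(1-\alpha)u^-$. The minimum of $\mathbb E\rho_\alpha(\eta-q)$ over $q$ is attained at $q_\eta(\alpha)$ and equals $\alpha(\mathbb E\eta-S_\alpha(\eta))$; see [17]. For $\eta\in[0,1]$ define
$$\Gamma(\eta)=\kappa_D\,\mathbb E\eta+\kappa_F\big(\mathbb E\eta-\mathbb E[\eta\wedge\eta']\big)+\int_H\min_q\mathbb E\rho_{\alpha(z)}(\eta-q)\,g\varphi\,dz .$$

### 3.2 A lower bound for the loss

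**Proposition 3.3.** *Let $\eta_n\in[0,1]$ converge in law to $\eta$. If $P^n\in\Pi$ have losses $\ell_n$ with $\ell_n(s_n)=o(\sqrt{d_n})$, then*
$$\liminf_n\ d_n^{-1}\,\mathbb E\,\ell_n(s_n+d_n\eta_n)\ge\Gamma(\eta).$$

**Proof.** Take $\eta_n$ independent of $W$, with the same law under $\mathbb P$ and $\mathbb Q$, and put $\hat t=s+d\eta_n$. Passing to a subsequence, we may assume that $\mathbb E\ell(\hat t)=O(d)$. By (2.2),
$$\mathbb E\ell(\hat t)=\big(y_Te^{-rT}+o(1)\big)\,\mathbb E^{\mathbb Q}\Lambda(Z_{\hat t},P_{\hat t}).\tag{3.1}$$
As $\Lambda\ge0$, we can estimate the contributions of disjoint events separately.

*Step 1: a layer around a jump.* Fix $j$ and $R>0$, and write $a=a_j$, $b=b_j$. Put
$$N=\frac{Z_s-z_j}{\theta\sqrt d},\qquad A=\{|N|\le R\},\qquad G_u=N+\beta_u .$$
Let $\mathbb E_A$ denote expectation under $\mathbb Q(\cdot\mid A)$. Under this measure, $N$ converges in law to the uniform distribution on $[-R,R]$. Also
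$$y_Te^{-rT}\mathbb Q(A)\sim2R\theta\sqrt d\,w(z_j).$$
Hence both $\mathbb E_A\Lambda(Z_s,P_s)$ and $\mathbb E_A\Lambda(Z_{\hat t},P_{\hat t})$ tend to zero. Let $K_j=\{a,b\}$ for a dip and $K_j=[a,b]$ for a flat. Lemma 7.1(c) gives
$$\mathbb E_A\operatorname{dist}(P_s,K_j)\to0,\qquad\mathbb E_A\operatorname{dist}(P_{\hat t},K_j)\to0.\tag{3.2}$$

The process $M_u=(e^{-rdu}P_{s+du}-a)/(b-a)$ is a martingale under $\mathbb Q(\cdot\mid A)$. Let $\hat M_u$ be the projection of $(P_{s+du}-a)/(b-a)$ onto $[0,1]$. By (3.2),
$$\mathbb E_A|M_{\eta_n}-\hat M_{\eta_n}|\to0.\tag{3.3}$$

Lemma 7.1(a), applied with $z'=z_j$ and $p'\in\{a,b\}$, gives
$$\Lambda(z,p)\ge(e^{z-z_j}-1)^+(b-p)^++(e^{z-z_j}-1)^-(p-a)^+ .$$
Moreover, $e^{Z_{\hat t}-z_j}-1=\theta\sqrt d\,G_{\eta_n}+O(d)$ in $L^1$. Therefore
$$\mathbb E_A\Lambda(Z_{\hat t},P_{\hat t})\ge\theta\sqrt d\,(b-a)\Big(\mathbb E_A\big[G_{\eta_n}^+-G_{\eta_n}\hat M_{\eta_n}\big]-o(1)\Big).\tag{3.4}$$

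*Step 2: dips.* By (3.2), there is an $\mathcal F_s$-measurable $\chi\in\{0,1\}$ with $\mathbb E_A|M_0-\chi|\to0$. By (3.3) and the martingale property,
$$\mathbb E_A|\hat M_{\eta_n}-\chi|=\mathbb E_A\big[(1-2\chi)(\hat M_{\eta_n}-\chi)\big]=\mathbb E_A\big[(1-2\chi)(M_{\eta_n}-M_0)\big]+o(1)=o(1).$$
The difference $\hat M_{\eta_n}-\chi$ is bounded, so it also tends to zero in $L^2$. Thus
$$\mathbb E_A[G_{\eta_n}\hat M_{\eta_n}]=\mathbb E_A[N\chi]+o(1)\le\mathbb E_AN^++o(1).$$

*Step 3: flats.* Fix $L\in\mathbb N$. Take independent copies $\eta^1,\dots,\eta^L$ of $\eta_n$, independent of $W$, and let $\eta^*$ be their maximum. The law of $\eta^*$ is at most $L$ times that of $\eta_n$, so (3.3) also holds at $\eta^*$.

Given the copies, the martingale property shows that $\mathbb E_A[\hat M_{\eta^*}\mid\mathcal F_{s+d\eta^i}]-\hat M_{\eta^i}$ tends to zero in $L^1$. Being bounded, it tends to zero in $L^2$. Averaging over $i$ gives
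$$\mathbb E_A[G_{\eta_n}\hat M_{\eta_n}]=\mathbb E_A\Big[\hat M_{\eta^*}\,\frac1L\sum_{i=1}^LG_{\eta^i}\Big]+o(1)\le\mathbb E_A(N+\bar\beta_n)^++L^{-1/2}+o(1).$$
Here $\bar\beta_n$ is formed with the law of $\eta_n$, and we used $\mathbb E_A\big(L^{-1}\sum_i\beta_{\eta^i}-\bar\beta_n\big)^2\le1/L$. The number $L$ is arbitrary.

Put $Y=0$ for a dip and $Y=\bar\beta$ for a flat. By (3.4) and Steps 2 and 3, the contribution of $A$ to (3.1), divided by $d$, has lower limit at least
$$2\kappa_j\int_{-R}^R\mathbb E^{\mathbb Q}\big[(\nu+\beta_\eta)^+-(\nu+Y)^+\big]\,d\nu .$$
Every centred square-integrable $X$ satisfies $\int_{\mathbb R}(\mathbb E(\nu+X)^+-\nu^+)\,d\nu=\frac12\mathbb EX^2$. As $R\to\infty$, the bound therefore tends to $\kappa_j(\mathbb E\eta-\mathbb E^{\mathbb Q}Y^2)$.

*Step 4: kinks.* Let $H'\subset H_k$ be a compact interval. For $z\in H_k$ put
$$\Lambda_k(z,p)=e^z(y_k^+-y_k^-)\,\rho_{\alpha(z)}(p-k).$$
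Lemma 7.1(a), with $p'=k$ and $e^{-z'}=y_k^\pm$, gives $\Lambda\ge\Lambda_k$. For each $\delta\in(0,1)$ there is $\delta'>0$ such that, for $z\in H'$ and all $\tilde z,p$,
$$\Lambda(\tilde z,p)\ge(1-\delta)\Lambda_k(z,p)-C_\delta e^{C|\tilde z|}\mathbf 1_{\{|\tilde z-z|>\delta'\}}.$$
For $|\tilde z-z|\le\delta'$, this holds because the two slopes of $\Lambda_k$ are continuous in $z$ and bounded away from zero near $H'$. Otherwise it follows from Lemma 7.1(b) and $\Lambda_k(z,p)\le p+C$.

Apply this on $\{Z_s\in H'\}$ with $z=Z_s$ and $\tilde z=Z_{\hat t}$. The last term has expectation $o(d)$. For fixed $u$ and $\alpha=\alpha(Z_s)$, Jensen's inequality and homogeneity give
$$\mathbb E^{\mathbb Q}\big[\rho_\alpha(P_{s+du}-k)\mid\mathcal F_s\big]\ge\rho_\alpha(P_s-ke^{-rdu})\ge\rho_\alpha(P_s-k+krdu)-Cd^2 .$$
The average of the right side over the law of $\eta_n$ is at least $krd\min_q\mathbb E\rho_\alpha(\eta_n-q)-Cd^2$. So the contribution of $\{Z_s\in H'\}$ to (3.1), divided by $d$, has lower limit at least
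$$(1-\delta)\int_{H'}\min_q\mathbb E\rho_{\alpha(z)}(\eta-q)\,g\varphi\,dz .$$

For large $n$, the layers and the events belonging to finitely many disjoint intervals $H'$ are disjoint. Add their contributions, let $R\to\infty$ and $\delta\to0$, and exhaust $H$. ∎

### 3.3 A nearly optimal wealth process

**Proposition 3.4.** *Let $\eta\in[0,1]$. There are a continuous function $\psi$ on $[0,1]$ with $\mathbb E\psi(\eta)=\Gamma(\eta)$ and, for large $n$, processes $P^n\in\Pi$ such that:*

- *(a) $\ell_n(s_n+d_nu)\le d_n(\psi(u)+o(1))$, uniformly in $u\in[0,1]$;*
- *(b) $\ell_n(t)\le C(t-s_n)$ for $t\in J$ with $t\ge s_n+d_n$;*
- *(c) $\ell_n(t)\le C\big(\sqrt{s_n-t}+\sqrt{d_n}\log(1/d_n)\big)$ for $t\in J$ with $t\le s_n$.*

**Proof.** *Step 1: construction.* Put $\varrho=\sqrt d\log(1/d)$. Let $Y_j=0$ for a dip and $Y_j=\bar\beta$ for a flat. Let $\zeta$ be the projection of $\theta\sqrt d\,\beta_1$ onto $[-\varrho,\varrho]$. Define
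$$X^z_1=\begin{cases}a_j+(b_j-a_j)\mathbf 1_{\{z+\theta\sqrt d\,Y_j>z_j\}}&\text{if }|z-z_j|\le\varrho\quad\text{(layer }j),\\[2pt] h(z+\zeta)&\text{if }|z-z_j|>\varrho\text{ for all }j\quad\text{(bulk)},\end{cases}$$
and $X_u^z=\mathbb E^{\mathbb Q}[X_1^z\mid\mathcal F_{s+du}]$. In all cases,
$$X^z_u\in\mathcal C,\qquad h(z-2\varrho)\le X_u^z\le h(z+2\varrho).\tag{3.5}$$

Let $q(z)=q_\eta(\alpha(z))$ on $H$ and $q(z)=0$ elsewhere. For $y>0$, consider the claim whose discounted payoff is $e^{-rs-rdq(z)}X_1^z$, evaluated at $z=Z_s^y$. Its price is continuous in $y$. By (3.5), the price converges to $\mathbb E[\xi_Th(Z_T^y)]$, which is strictly decreasing in $y$. Hence there are $y^n\to y_T$ for which the price is exactly $x$.

Let $P^n$ be the price process of this claim. Given $Z_s^{y^n}=z$, we have
$$P_{s+du}=e^{rd(u-q(z))}X_u^z ,$$
and wealth is held in the bond after $s+d$. By (3.5) and Lemma 7.2, (c) holds, and (b) follows from (a).

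We prove (a) with
$$\psi(u)=\kappa_Du+\kappa_F\,\mathbb E^{\mathbb Q}(\beta_u-\bar\beta)^2+\int_H\rho_{\alpha(z)}(u-q(z))\,g\varphi\,dz .$$
This function is continuous. Since $\mathbb E^{\mathbb Q}(\beta_u-\bar\beta)^2=u-2\mathbb E[u\wedge\eta]+\mathbb E[\eta\wedge\eta']$, we have $\mathbb E\psi(\eta)=\Gamma(\eta)$. By compactness, it suffices to prove (a) along sequences $u=u_n\to u_\infty$.

Put $D=\theta\sqrt d\,\beta_u+(r-\theta^2/2)du$ and $\iota=rd(u-q(z))$, and write $X=X_u^z$. By (2.2),
$$\ell(s+du)\le\int\big(E_1(z)+E_2(z)\big)\,w_n(z)\,dz ,$$
where
$$E_1(z)=\mathbb E^{\mathbb Q}\Lambda(z+D,X),\qquad E_2(z)=\mathbb E^{\mathbb Q}\big[\Lambda(z+D,e^\iota X)-\Lambda(z+D,X)\big].$$
Here $w_n$ is $y^ne^{-rs}$ times the $\mathbb Q$-density of $Z_s^{y^n}$. It converges to $w$ locally uniformly and has a common Gaussian bound.

*Step 2: the interest term.* The expression inside $E_2$ is
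$$(e^\iota-1)X-e^{z+D}\big(U(e^\iota X)-U(X)\big).$$
Concavity of $U^c$, the equality $U^c(0)=0$, (2.1) and (3.5) give
$$|U(e^\iota X)-U(X)|\le|e^\iota-1|\,(U(X)+CX).$$
Thus $|E_2(z)|\le Cd\,e^{C|z|}$. Apart from countably many points, each $z$ eventually lies in the bulk and falls under one of three cases.

- If $z$ is interior to $\{h=0\}$, then eventually $X=0$ and $E_2(z)=0$.
- If $z\in H_k$, then eventually $X=k$. By Assumption 1, $U=U^c$ near $k$. Hence $E_2(z)/d\to e^zg(z)\rho_{\alpha(z)}(u_\infty-q(z))$.
- Otherwise $h(z)>0$, and $U^c$ is differentiable at $h(z)$ with derivative $e^{-z}$. This is not the slope of a dip, so $U=U^c$ near $h(z)$. By (3.5), the difference quotients of $U$ between $X$ and $e^\iota X$ tend uniformly to $e^{-z}$. Hence $E_2(z)/d\to0$.

By dominated convergence, $d^{-1}\int E_2w_n\,dz$ tends to the last term of $\psi(u_\infty)$.

*Step 3: the bulk.* Here $U$ is concave on $[h(z-\varrho),h(z+\varrho)]$, which contains all values of $X^z$. Conditional Jensen and Lemma 7.1(a) give
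$$E_1(z)\le\mathbb E^{\mathbb Q}\Big[(e^{D-\zeta}-1)\big(h(z+D)-h(z+\zeta)\big)\Big].\tag{3.6}$$
The event $\{|D|>\varrho\}$ has probability smaller than any power of $d$. On $[z-\varrho,z+\varrho]$, the function $h$ is Lipschitz with constant $Ce^{C|z|}$. Hence $E_1(z)\le Cd\,e^{C|z|}$.

Now fix a point $z$ at which $h$ is differentiable. If $h'(z)=0$, then (3.6) gives $E_1(z)=o(d)$.

If $h'(z)>0$, write $X=h(z+\tilde\zeta)$ with $|\tilde\zeta|\le\varrho$, using the intermediate value theorem. Uniformly in $|c|\le\varrho$, we have $h(z+c)-h(z)=h'(z)c\,(1+o(1))$. It follows that, in $L^2$,
$$X-h(z)=h'(z)\theta\sqrt d\,\beta_u+o(\sqrt d),\qquad\tilde\zeta=O(\sqrt d),\qquad h(z+D)-X=o(\sqrt d).$$
Lemma 7.1(a) and the Cauchy–Schwarz inequality then give
$$E_1(z)\le\mathbb E^{\mathbb Q}\big[(e^{D-\tilde\zeta}-1)(h(z+D)-X)\big]=o(d).$$
By dominated convergence, the bulk contributes $o(d)$ to $\int E_1w_n\,dz$.

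*Step 4: the layers.* In layer $j$, the value $X$ maximizes $U(p)-e^{-z_j}p$. Put $M=(X-a_j)/(b_j-a_j)$. For all real $c$,
$$h(z_j+c)=a_j+(b_j-a_j)\mathbf 1_{\{c>0\}}+O(|c|e^{C|c|}).$$
Lemma 7.1(a) therefore gives
$$\Lambda(z_j+c,X)\le(b_j-a_j)(c^+-cM)+Cc^2e^{C|c|}.$$
Write $z=z_j+\theta\sqrt d\,\nu$. Since $M$ is the conditional expectation of $\mathbf 1_{\{\nu+Y_j>0\}}$ given $\mathcal F_{s+du}$,
$$E_1(z)\le\theta\sqrt d\,(b_j-a_j)\,\mathbb E^{\mathbb Q}\Big[(\nu+\beta_u)^+-(\nu+\beta_u)\mathbf 1_{\{\nu+Y_j>0\}}\Big]+C\varrho^2 .$$
The expression in brackets is nonnegative, and its integral over $\nu\in\mathbb R$ is $\frac12(\beta_u-Y_j)^2$. So layer $j$ contributes at most
$$d\,(\kappa_j+o(1))\,\mathbb E^{\mathbb Q}(\beta_u-Y_j)^2+C\varrho^3 .$$
As $\varrho^3=o(d)$, summing over $j$ proves (a). ∎

### 3.4 Proof of Theorem 3.1

Write $\eta=\operatorname{ess\,inf}\eta+L\eta_0$, with $L>0$ and $\eta_0\in[0,1]$ of essential infimum $0$. The claimed limit is $L\Gamma(\eta_0)$. For $\varepsilon_n\downarrow0$, put $s_n=T+\varepsilon_n\operatorname{ess\,inf}\eta$ and $d_n=L\varepsilon_n$. Proposition 3.4(a) gives the upper bound.

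For the lower bound, choose $P^n$ whose expected losses are within $d_n^2$ of the infimum, and hence at most $Cd_n$. Choose $\bar u_n\to0$ so that $\mathbb P(\eta_0\le\bar u_n)\ge d_n^{1/4}$ for large $n$. If $\eta_0$ has an atom at $0$, take $\bar u_n=0$. Then some $u_n\in[0,\bar u_n]$ satisfies
$$\ell_n(s_n+d_nu_n)\le Cd_n^{3/4},$$
and $\mathbb P(\eta_0\ge u_n)\to1$.

Apply Proposition 3.3 with initial date $s_n+d_nu_n$, and with $\eta_n$ distributed as $\eta_0-u_n$ given $\eta_0\ge u_n$. Since losses are nonnegative, the lower bound follows. ∎

## 4 General distribution of the time horizon

The essential infimum in Theorem 3.1 is sensitive to arbitrarily unlikely early exits. The next theorem shows how likely an early exit must be in order to matter. Define
$$\Theta(\tau)=\min_{s\in J}\ \mathbb E\Big[(\tau-s)^++\sqrt{(s-\tau)^+}\Big].$$

**Theorem 4.1.** *There are constants $c,C>0$, depending only on $U,x,r,\theta$ and $J$, with the following property. If $U$ is not concave, then every horizon satisfies*
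$$c\,\Theta(\tau)\le\Delta(\tau)\le C\,\Theta(\tau).$$
*If $U$ is concave, then every horizon satisfies $\Delta(\tau)\le C\,\mathbb E|\tau-\mathbb E\tau|$.*

The lower bound rests on the fact that no portfolio is nearly optimal at two different dates.

**Lemma 4.2.** *If $U$ is not concave, there is $c>0$ such that for all $P\in\Pi$ and all $t<t'$ in $J$,*
$$\ell(t)\ge c\sqrt{t'-t}\qquad\text{or}\qquad\ell(t')\ge c\,(t'-t).$$

**Proof.** Otherwise there are $P^n$ and $t_n<t_n'$ such that, with $d_n=t_n'-t_n$,
$$\ell_n(t_n)=o(\sqrt{d_n}),\qquad\ell_n(t_n')=o(d_n).$$
We may assume that $t_n\to t$ and $t_n'\to t'$. If $t=t'$, this contradicts Proposition 3.3 with $\eta_n=1$, because $\Gamma(1)=\kappa_D>0$.

Suppose $t<t'$. By (2.2), $\Lambda(Z_{t_n},P^n_{t_n})\to0$ in $L^1(\mathbb Q)$, and almost surely along a subsequence. By Lemma 7.1(b),
$$P^n_{t_n}\le2\Lambda(Z_{t_n},P^n_{t_n})+h(Z_{t_n}+\log2).$$
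So this subsequence is almost surely bounded and is uniformly integrable. Almost surely, $h(Z_t)$ is the only zero of $\Lambda(Z_t,\cdot)$. Hence $P^n_{t_n}\to h(Z_t)$ in $L^1(\mathbb Q)$. Along a further subsequence, the same holds at $t'$.

Martingales in the Brownian filtration are continuous, so the martingale property passes to the limit:
$$h(Z_t)=e^{-r(t'-t)}\,\mathbb E^{\mathbb Q}[h(Z_{t'})\mid\mathcal F_t].$$
The right side is a continuous function of $Z_t$, whose density is positive everywhere. This is impossible, since $h$ has a jump. ∎

**Proof of Theorem 4.1.** For the upper bounds, fix $s\in J$. Follow the optimal strategy for the date $s$, and hold the bond afterwards. Lemma 7.2, with $y=y_s$ and $\varrho=0$, gives
$$\ell(t)\le C\big((t-s)^++\sqrt{(s-t)^+}\big),$$
and $\ell(t)\le C|t-s|$ if $U$ is concave. Take expectations and choose $s$ as the minimizer in $\Theta(\tau)$ or as $\mathbb E\tau$, respectively.

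For the lower bound, fix $P\in\Pi$, take $c$ from Lemma 4.2, and put
$$s=\min\Big\{T_+,\ \inf_{t\in J}\big(t+\ell(t)^2/c^2\big)\Big\}\in J .$$
By definition, $\ell(t)\ge c\sqrt{(s-t)^+}$ on $J$.

Now let $s<t'\le T_+$ and $s'\in(s,t')$. Some $t\in J$ satisfies $t+\ell(t)^2/c^2<s'$. Then $t<s'$ and $\ell(t)<c\sqrt{t'-t}$, so Lemma 4.2 gives $\ell(t')\ge c(t'-s')$. Letting $s'\downarrow s$ yields $\ell(t')\ge c(t'-s)$. Thus $\mathbb E\ell(\tau)\ge c\,\Theta(\tau)$. ∎

For a horizon equal to $t$ with probability $p_1$ and to $t+d$ otherwise, the expectation in $\Theta$ is concave in $s\in[t,t+d]$, and it is larger outside this interval. Hence
$$\Theta(\tau)=\min\big\{(1-p_1)d,\ p_1\sqrt d\big\}.\tag{4.1}$$

**Theorem 4.3.** *Let $U$ be non-concave and let $T$ be interior to $J$. In (a) and (b), let $\eta$ be integrable and independent of $W$, and let $\tau_\varepsilon$ be the projection of $T+\varepsilon\eta$ onto $J$.*

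*(a) If $-\log\mathbb P(\eta<-u)\sim c_0u^m$ as $u\to\infty$, with $c_0,m>0$, then*
$$\Delta(\tau_\varepsilon)\sim\kappa_D\,\varepsilon\Big(\frac{\log(1/\varepsilon)}{2c_0}\Big)^{1/m}\qquad(\varepsilon\downarrow0).$$
*For standard normal $\eta$, this reads $\Delta(\tau_\varepsilon)\sim\kappa_D\,\varepsilon\sqrt{\log(1/\varepsilon)}$.*

*(b) If $\mathbb P(\eta<-u)\asymp u^{-m}$ as $u\to\infty$, with $m>1$, then $\Delta(\tau_\varepsilon)\asymp\varepsilon^{2m/(2m+1)}$ as $\varepsilon\downarrow0$.*

*(c) As $\sigma\downarrow0$, $\ \sup\{\Delta(\tau):\mathbb E\tau=T,\ \operatorname{Var}\tau\le\sigma^2\}\asymp\sigma^{4/5}$.*

*All three statements remain true with $\Delta(\tau)$ replaced by $V_\tau(U^c)-V_\tau(U)$.*

**Proof.** (a) Write $\tau=\tau_\varepsilon$ and $d=\varepsilon(\log(1/\varepsilon)/(2c_0))^{1/m}$. Then $\mathbb E|\tau-T|=o(d)$, and for each fixed $\lambda>0$,
$$\mathbb P(\tau<T-\lambda d)=\varepsilon^{\lambda^m/2+o(1)}.\tag{4.2}$$

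Let $\lambda>1$. Apply Proposition 3.4 on the window $[T-\lambda d,T+\lambda d]$, with the constant $1/2$ in place of its $\eta$. Then $\psi(1/2)=\kappa_D/2$. The relative position of $\tau$ in the window tends to $1/2$ in probability. So exits inside the window contribute at most $(\lambda\kappa_D+o(1))d$.

By part (b) of that proposition, later exits contribute $O(\varepsilon)$. By part (c), earlier exits contribute at most
$$C\,\mathbb E\Big[\sqrt{\varepsilon|\eta|}+\sqrt d\log(1/d)\,;\ \tau<T-\lambda d\Big]\le\varepsilon^{(1+\lambda^m)/2+o(1)}=o(d).$$
Here we used (4.2), Hölder's inequality, and the finiteness of all moments of $\eta^-$. Letting $\lambda\downarrow1$ gives the upper bound.

Now let $\lambda<1$, and take a process with $\mathbb E\ell(\tau)\le\Delta(\tau)+d^2\le Cd$. By (4.2), the event $\{T-d\le\tau<T-\lambda d\}$ has probability $\varepsilon^{\lambda^m/2+o(1)}$. Hence some $s\in[T-d,T-\lambda d)$ satisfies
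$$\ell(s)\le\varepsilon^{1-\lambda^m/2+o(1)}=o(\sqrt d).$$
Apply Proposition 3.3 on the window $[s,2T-s]$, with $\tau$ conditioned to lie in it. The conditioning event has probability tending to one, and the relative position of $\tau$ tends to $1/2$. We obtain
$$\mathbb E\ell(\tau)\ge(\kappa_D-o(1))(T-s)\ge(\lambda\kappa_D-o(1))d .$$
Let $\lambda\uparrow1$.

(b) Put $d=\varepsilon^{2m/(2m+1)}$, so that $(\varepsilon/d)^m=\sqrt d$ and $\varepsilon=o(d)$. For $s=T-d$, we have $\mathbb E(\tau-s)^+\le d+C\varepsilon$ and
$$\mathbb E\sqrt{(s-\tau)^+}\le\sqrt\varepsilon\,\mathbb E\big[\sqrt{|\eta|}\,;\ \eta<-d/\varepsilon\big]\le C\sqrt d\,(\varepsilon/d)^m=Cd .$$
Conversely, if $s\le T-d$, then $\mathbb E(\tau-s)^+\ge d-C\varepsilon$. If $s>T-d$, then
$$\mathbb E\sqrt{(s-\tau)^+}\ge\sqrt d\ \mathbb P(\tau<T-2d)\ge cd .$$
So $\Theta(\tau)\asymp d$, and Theorem 4.1 applies.

(c) Put $d=\sigma^{4/5}$ and $s=T-d$. Then $\mathbb E(\tau-s)^+\le d+\sigma$. Also $\sqrt{(s-\tau)^+}\le(\tau-T)^2d^{-3/2}$, whose expectation is at most $d$. Hence $\Theta(\tau)\le3d$ for small $\sigma$.

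Conversely, take two dates at distance $d$, give the earlier one probability $\sqrt d$, and place them so that the mean is $T$. The variance is at most $d^{5/2}=\sigma^2$. By (4.1), $\Theta(\tau)\ge d/2$ for small $\sigma$. Theorem 4.1 gives the claim.

Finally, Theorem 4.1 shows that $\Delta(\tau;U^c)$ is $O(\varepsilon)$ in (a) and (b), and $O(\sigma)$ in (c). These terms are of smaller order, so the last assertion follows from (2.3). ∎

## 5 Example for option compensation

The utility of [5] and [7, Section 5.2], normalized at zero, is
$$U(p)=\frac{\big(K+c_1(p-B)^+\big)^{1-\gamma}-K^{1-\gamma}}{1-\gamma},\qquad K,B,c_1>0,\quad0<\gamma<1 .$$
It has one dip $(0,\hat x)$, where $\hat x>B$ solves $U(\hat x)=\hat xU'(\hat x)$. It has no flats, and its envelope has no kinks. Below the jump $h$ vanishes, and above it
$$h(z)=B+\big((c_1e^z)^{1/\gamma}-K\big)/c_1 .$$
So Assumption 1 holds.

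Let $\pi_0$ be the probability that the optimal wealth for the fixed date $T$ is zero. With $\Phi$ the standard normal distribution function,
$$\kappa_D=\frac{\theta}{2\sqrt T}\,U(\hat x)\,\Phi'\big(\Phi^{-1}(\pi_0)\big).$$

Let $\tau=T$ with probability $p_1\in(0,1)$ and $\tau=T+\varepsilon$ otherwise. For fixed $p_1$ and $\varepsilon\downarrow0$, Corollary 3.2 gives
$$v(\mathbb E\tau)-V_\tau\sim\kappa_D(1-p_1)\,\varepsilon,\qquad V_\tau(U^c)-V_\tau(U)\sim\kappa_D(1-p_1)^2\,\varepsilon .$$
The second formula quantifies the strict inequality of [7, Proposition 4.4]. The first shows that, when the two dates are close, the investor strictly prefers the mean date to the random horizon. The numerical study in [7], with dates five years apart, reports the opposite ranking for $p_1$ near $0$ or $1$.

Uniformly in $p_1$ and $\varepsilon$, Theorem 4.1 and (4.1) give
$$\Delta(\tau)\asymp\min\{(1-p_1)\varepsilon,\ p_1\sqrt\varepsilon\}.$$
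Thus an early exit of probability $\sqrt\varepsilon$ already costs as much, up to a constant, as one of probability $1/2$. By contrast, $\Delta$ vanishes for power utility [7, Proposition 5.1].

## 6 Conclusion

Under Assumption 1, a small bounded horizon risk in the Black–Scholes market is valued, to first order, by an explicit average of its quantiles. Non-concave parts of the utility select the earliest date, with a weight that does not depend on the depth of the dip. For non-concave utilities and arbitrary horizon laws on a compact interval, the cost of not knowing the date is comparable to a one-dimensional minimum that balances linear lateness against square-root earliness.

We have not determined the constants in Theorem 4.3(b) and (c). Discontinuous utilities, dips that end in a kink, and affine pieces that are neither flats nor dips also lie outside our results.

## 7 Appendix

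**Lemma 7.1.**

*(a) If $p'$ maximizes $U(p)-e^{-z'}p$, then for all $z$ and $p$,*
$$\Lambda(z,p)\ge(e^{z-z'}-1)(p'-p),\qquad\Lambda(z,p')\le(e^{z-z'}-1)(h(z)-p').$$

*(b) For $\delta\in(0,1)$, $\ \Lambda(z,p)\ge(1-\delta)\big(p-h(z+\log(1/\delta))\big)$.*

*(c) Let $K_j$ be the set of maximizers of $U(p)-e^{-z_j}p$. For each $\delta>0$ there is $C_\delta$ such that, for all $z$ and $p$,*
$$\operatorname{dist}(p,K_j)\le\delta+C_\delta\Lambda(z,p)+C_\delta|z-z_j|e^{C|z|}.$$

**Proof.** (a) We have $\Lambda(z,p)\ge e^z(U(p')-U(p))+p-p'$ and $U(p')-U(p)\ge e^{-z'}(p'-p)$. This gives the first inequality. The second follows from $U(h(z))-U(p')\le e^{-z'}(h(z)-p')$.

(b) Take $z'=z+\log(1/\delta)$ and $p'=h(z')$ in (a).

(c) By (b), $p\le2\Lambda(z,p)+Ce^{C|z|}$. So for $|z-z_j|\le1$ and $p$ above some constant $p_0\ge b_j$, we have $\operatorname{dist}(p,K_j)\le p\le4\Lambda(z,p)$.

On the compact set $\{p\le p_0:\operatorname{dist}(p,K_j)\ge\delta\}$, the function $\Lambda(z_j,\cdot)$ is positive. By continuity, $\Lambda$ is bounded below there by a positive constant for $|z-z_j|\le\delta'$, for some $\delta'\in(0,1)$.

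For $|z-z_j|>\delta'$, use $\operatorname{dist}(p,K_j)\le p+b_j\le2\Lambda(z,p)+Ce^{C|z|}$. ∎

**Lemma 7.2.** *Let $P\in\Pi$ and $s,t\in J$.*

*(a) If $P$ is held in the bond after $s$ and $t\ge s$, then $\ell(t)\le\ell(s)+C(t-s)$.*

*(b) Let $y$ lie in a fixed compact subset of $(0,\infty)$, let $\varrho\in[0,1]$, and suppose that*
$$e^{-\varrho}h(Z_s^y-\varrho)\le P_s\le h(Z_s^y+\varrho).$$
*Then $\ell(t)\le C(\varrho+\sqrt{s-t})$ for $t\le s$. If $U$ is concave, then $\ell(t)\le C(\varrho+s-t)$.*

**Proof.** (a) We have $U(P_t)\ge U(P_s)$, and $v$ is Lipschitz on $J$.

(b) If $|f(z)|\le Ce^{C|z|}$, differentiating the normal density shows that
$$|\mathbb Ef(Z_t^y+c)-\mathbb Ef(Z_t^y)|\le C|c|e^{C|c|}.\tag{7.1}$$
This holds uniformly in $t\in J$ and $y$, and also under $\mathbb Q$.

Take $f=U\circ h=U^c\circ h$. Since $U^c$ is concave and $U^c(0)=0$,
$$U^c(P_t)\ge e^{-r(s-t)-\varrho}\,\mathbb E^{\mathbb Q}\big[f(Z_s^y-\varrho)\mid\mathcal F_t\big].$$
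The drift of $Z^y$ is smaller by $\theta^2$ under $\mathbb Q$ than under $\mathbb P$. Taking $\mathbb P$-expectations and using (7.1),
$$\mathbb EU^c(P_t)\ge e^{-r(s-t)-\varrho}\,\mathbb Ef\big(Z_s^y-\varrho-\theta^2(s-t)\big)\ge\mathbb Ef(Z_s^y)-C(\varrho+s-t).$$
On the other hand, $x\le e^{-rs}\mathbb E^{\mathbb Q}h(Z_s^y+\varrho)$. Hence
$$v(t)\le v(s)\le\mathbb E\tilde U(y\xi_s)+xy=\mathbb Ef(Z_s^y)+y\big(x-e^{-rs}\mathbb E^{\mathbb Q}h(Z_s^y)\big)\le\mathbb Ef(Z_s^y)+C\varrho .$$
This proves the concave case.

In general, it remains to bound $\mathbb E(U^c-U)(P_t)$. Since $h(Z_t^y)\in\mathcal C$, (2.1) bounds it by $C\,\mathbb E|P_t-h(Z_t^y)|$. The value $P_t$ lies between
$$e^{-r(s-t)-\varrho}\,\mathbb E\big[h(Z_t^y+\zeta-\varrho)\mid Z_t^y\big]\quad\text{and}\quad\mathbb E\big[h(Z_t^y+\zeta+\varrho)\mid Z_t^y\big],$$
where $\zeta$ is an independent normal variable with mean and variance $O(s-t)$. As $h$ is monotone, (7.1) gives
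$$\mathbb E|h(Z_t^y+c)-h(Z_t^y)|\le C|c|e^{C|c|}.$$
Therefore $\mathbb E|P_t-h(Z_t^y)|\le C(\varrho+\sqrt{s-t})$. ∎
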